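\documentclass[12pt,a4paper,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\od}{\overline{d}}
\newcommand{\ud}{\underline{d}}
\newcommand{\oh}{\overline{h}}
\newcommand{\oa}{\overline{a}}
\newcommand{\ow}{\overline{w}}
\newcommand{\hN}{\hat{N}}
\DeclareMathOperator{\tr}{tr}

\title{Stochastic Model Predictive Control for Networked Systems with Bounded
Delays and Disturbances: Stability for Every Realization and Cost Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

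\begin{document}
\maketitle

\begin{abstract}
A stochastic Model Predictive Controller is presented for linear plants with
polyhedral constraints and bounded disturbances. Measurements, control packets
and acknowledgments are all subject to random delays and losses, with bounded
age of the available data. A robust terminal set for the maximal round-trip
delay is assumed to exist.

On a polyhedron of initial states, feasibility, constraint satisfaction and
exponential input-to-state stability hold for every realization, even if the
probabilities used by the controller are wrong. Given the terminal set, the
online problem is a quadratic program of polynomial size. If the stochastic
model is correct, the average cost does not exceed that of the best design for
constant maximal delays. If, in addition, the terminal conditions hold with a
margin and a tuning gain is below an explicit threshold, the controller obtains
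a fixed fraction of the saving over that design that any causal controller can
obtain. This fraction does not depend on the network statistics.
\end{abstract}

\section{Introduction}
A Model Predictive Controller (MPC) that is connected to its plant through
networks does not know which of its recent outputs have been applied. The usual
remedy is a protocol that removes this uncertainty, typically by buffering
packets up to a maximal delay \cite{Varutti,Gruene}. Input-to-state stability
(ISS) under hard constraints is obtained in this way in \cite{Pin}. The more
recent schemes in \cite{Beger,Umsonst,Mingoia} use consistency checks and a
local state feedback at the plant. These methods do not minimize an expected
cost over the delays, and buffering gives up the benefit of early packets.

The expected cost is minimized in \cite{Mishra} with error-free acknowledgments.
Delayed acknowledgments are allowed in \cite{Rosenthal} for unconstrained
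plants, and probabilistic constraints are treated in \cite{Hahn}. It is shown in
\cite{Trodden} that guarantees derived from expected dynamics can fail along the
realized trajectories.

The closest work is that of Palmisano, Steinberger and Horn \cite{PSH}. They
combine an expected cost, hard constraints and random delays in all three
channels with an actuator that simply applies its newest packet. Their Theorem~1
gives recursive feasibility, constraint satisfaction, convergence with
probability one and an equivalent quadratic program. It requires an undisturbed
plant and exact transition probabilities. Both restrictions are discussed in the
conclusion of \cite{PSH}, where disturbances are named as the main open issue.

\subsubsection*{Main Contribution}
The networks, packets and actuator of \cite{PSH} are kept, and the optimization
problem is changed. Theorem~1 of \cite{PSH} is thereby improved in four ways.
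\begin{enumerate}
\item[(i)] Bounded disturbances are allowed whenever a robust terminal set for
the maximal delay exists. Without disturbances, no initial state admissible in
\cite{PSH} is lost.
\item[(ii)] Convergence with probability one is strengthened to exponential ISS
for every realization. The controller of \cite{PSH} does not have this property:
in Section~\ref{sec:ex} it diverges with probability one under wrong transition
probabilities.
\item[(iii)] Given the terminal set, the quadratic program has polynomial size.
If the age of the control packets ranges over $[0,\od]$, all admissible
transitions have positive probability and acknowledgments take at least one
step, the construction in \cite[Sec.~4.4.3]{PSH} stacks at least $2^{\od^2}$
inequalities before redundant ones are removed.
\item[(iv)] The cost is compared with that of every causal controller that keeps
second moments bounded. This part needs a correct stochastic model, a margin in
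the terminal conditions and an upper bound on one tuning gain.
\end{enumerate}
To the author's knowledge, none of (i)--(iv) was available for an MPC that
minimizes an expected cost under hard constraints in this feedback loop.

Several ingredients are known. The predictor for a constant delay and the
associated invariant sets are as in \cite{Liu}. Optimizing offsets to a fixed
feedback under tightened constraints follows \cite{Chisci,Kolmanovsky}. Bounding
the decision variables to enforce stability is related to
\cite{Scokaert,Furieri}, and comparison with the previous plan is the rollout
argument \cite{Bertsekas}. The proof of (iv) regards the successive optimizations
as one sweep of subspace corrections, a viewpoint familiar from \cite{Xu}. Its
main step shows that the error caused by missing acknowledgments is bounded in
terms of savings that have already been made.

\subsubsection*{Notation}
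$|\cdot|$ is the Euclidean norm or the induced matrix norm, $|\cdot|_\infty$ is
the maximum norm and $\langle\cdot,\cdot\rangle$ is the Euclidean inner product.
For a random vector, $\|v\|^2=\E|v|^2$. The Minkowski sum is $\oplus$. Intervals
of indices contain integers only, and empty sums are zero.

\section{Considered Feedback Loop}\label{sec:loop}
The plant is
\begin{align}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb{R}^n,\ u_k\in\mathbb{R}^m,\ k\ge0,
\label{plant}
\end{align}
with $(A,B)$ stabilizable and a deterministic initial state $x_0$. The
disturbance lies in a polytope $\W$ with $0\in\W$, and $\ow=\max_{w\in\W}|w|$.
The constraints are
\begin{align}
x_k\in\X,\qquad u_k\in\U\qquad\forall k\ge0. \label{constr}
\end{align}
Here $\X$ and $\U$ are polyhedra, given by $a_x$ and $a_u$ inequalities, with
the origin in their interior. The case $\W=\{0\}$ is that of \cite{PSH}.

\subsection{Network Model}
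At time $k$, the newest control packet at the actuator has age
$D_k\in[\ud,\od]$, where $0\le\ud<\od$. The newest measurement and the newest
acknowledgment at the controller have ages $H_k\in[\underline h,\oh]$ and
$S_k\in[\underline s,\overline s]$, where $\underline h,\underline s\ge0$. An age
larger than $k$ means that nothing has arrived yet. A realization
$(\mathbf D,\mathbf H,\mathbf S,\mathbf w)$ is \emph{admissible} if the ages
respect these bounds and grow by at most one per step, and if $w_k\in\W$ for all
$k$. Let
\begin{align*}
\tau=\od+\oh,\qquad \oa=\max(\oh+2,\overline s),\qquad
K_h=\min\{k\ge0\mid H_k\le k\}\le\oh .
\end{align*}

\subsection{Transmitted Data Packets}
At time $k$ the controller sends $\tilde u_k=(\tilde u_k^{(d)})_{\ud\le d\le\od}$.
With $\tilde u_k=0$ for $k<0$, the actuator applies
\begin{align}
u_k=\tilde u_{k-D_k}^{(D_k)}. \label{act}
\end{align}
The information set $\I_k$ of the controller consists of the states $x_j$ for
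$0\le j\le k-H_k$, the acknowledgments for the steps $0\le j\le k-S_k$, their
arrival times, and the packets sent earlier. The acknowledgment for step $j$
reveals $D_j$ if $D_j\le j$, and otherwise only that $D_j>j$. In both cases it
determines $u_j$. A \emph{causal controller} chooses $\tilde u_k$ as a measurable
function of $\I_k$.

The number of measured state transitions is $q_k=\max(0,k-H_k)$, with $q_k=0$ for
$k<0$. It is nondecreasing in $k$. By induction over $k$, for any causal
controller and given $(\mathbf H,\mathbf S)$,
\begin{align}
\I_k\text{ is a function of }\mathbf D\text{ and }(w_j)_{0\le j<q_k}.
\label{meas}
\end{align}

\subsection{Stochastic Model}\label{sec:model}
The controller computes expected values from the following model. $\mathbf D$ is
a homogeneous Markov chain with initial distribution $\mu$ and transition
probabilities $\Phi$. The $w_k$ are independent and identically distributed with
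mean zero and covariance $\Sigma$. They have a known density or probability mass
function $f$ that vanishes outside $\W$. The processes $\mathbf D$, $\mathbf w$
and the pair $(\mathbf H,\mathbf S)$ are mutually independent, and their
realizations are admissible. The distribution of $(\mathbf H,\mathbf S)$ is
arbitrary and unknown.

\section{Model Predictive Controller}
Let $R=R^T\succ0$ and $Q=C^TC$ with $(A,C)$ detectable. Let $P\succeq0$ be the
stabilizing solution of the associated algebraic Riccati equation,
$L=(R+B^TPB)^{-1}B^TPA$ and $A_L=A-BL$. After an invertible change of the input
coordinates, $R+B^TPB=I_m$; these coordinates are used until
Section~\ref{sec:ex}. Write $\W_\tau=\bigoplus_{i=0}^{\tau-1}A^i\W$.

\begin{definition}[Terminal Set]
A terminal set for $\W$ is a polyhedron $\Z$, given by $a_z$ inequalities, with
the origin in its interior and
\begin{align}
A_L\Z\oplus A^\tau\W\subseteq\Z,\qquad \Z\oplus\W_\tau\subseteq\X,\qquad
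-L\Z\subseteq\U. \label{term}
\end{align}
\end{definition}

Fix $N\ge\od+1$ and put $\hN=N+\tau$. At each time $k\ge K_h$ the controller
chooses a \emph{correction} $y_k=(y_{k,t})_{t\in\T_k}$, where
$y_{k,t}\in\mathbb{R}^m$ and $\T_k=[k+\ud,k+\hN-1]$. Set $y_{k,t}=0$ if $k<K_h$
or $t\notin\T_k$. The packets are
\begin{subequations}\label{law}
\begin{align}
&\tilde u_k^{(d)}=-Lz_{k+d}+g_{k+d}(d),\qquad
g_t(d)=\sum\nolimits_{l\le t-d}y_{l,t},\label{packet}\\
&z_{t+1}=A_Lz_t+Bg_t(\od)+A^\tau\xi_{t-\tau},\qquad z_0=0,\label{z}\\
&\xi_t=x_{t+1}-Ax_t-B\tilde u_{t-\od}^{(\od)}\ \ (t\ge0),\qquad
\xi_{-1}=x_0,\qquad \xi_t=0\ \ (t<-1).\label{xi}
\end{align}
\end{subequations}
Thus $z_t$ predicts $x_t$ as if all delays were maximal. The signal $\xi_t$ lumps
the disturbance together with the effect of packets that arrived early.

The \emph{prediction at time $k$} is the solution of \eqref{plant}, \eqref{act}
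and \eqref{law} when the corrections $y_l$, $l\le k$, are held at fixed values and
$y_l=0$ for $l>k$. It is a function of $(\mathbf D,\mathbf w)$. Let $\C_k$ be the
set of admissible $(\mathbf D,\mathbf w)$ for which it reproduces the states and
acknowledgments in $\I_k$. This set does not depend on $y_k$. In terms of the
prediction at time $k$, the correction solves
\begin{subequations}\label{opt}
\begin{align}
&\min_{y_k}\ \E\Big\{\sum\nolimits_{t=k}^{k+\hN-1}\big(x_t^TQx_t+u_t^TRu_t\big)
+x_{k+\hN}^TPx_{k+\hN}\,\Big|\,\I_k\Big\}\label{opt:cost}\\
&\text{s.t. }\ x_t\in\X,\ u_t\in\U\ \ \forall t\in[k,k+\hN-1],\quad
z_{k+\hN}\in\Z\qquad\forall(\mathbf D,\mathbf w)\in\C_k,\label{opt:con}\\
&\phantom{\text{s.t. }}\ |y_k|_\infty\le\beta_k=\gamma_0\rho^{k-K_h}|x_0|
+\gamma\sum\nolimits_{j=0}^{k-\max(H_k+1,S_k)}\rho^{k-j}|w_j|.\label{opt:bud}
\end{align}
\end{subequations}
The disturbances in \eqref{opt:bud} can be computed from $\I_k$. The expected
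value is evaluated by Bayes' formula \eqref{bayes}. If the data have likelihood
zero there, the objective is replaced by zero. Among the minimizers, the one of
least norm is used.

The following quantities appear in the cost bounds:
\begin{align*}
&J_T=\frac1T\,\E\sum_{t=0}^{T-1}\big(x_t^TQx_t+u_t^TRu_t\big),\qquad
\bar J=\tr(P\Sigma)+\bar\sigma,\qquad
\bar\sigma=\sum_{i=0}^{\tau-1}\tr\big(LA^i\Sigma(LA^i)^T\big),\\
&\nu=\sum_{i=0}^{\tau-1}|LA^iB|,\qquad \omega=\sum_{i=0}^{\tau-1}|LA^i|,\qquad
\gamma_1=\omega\rho^{-\oh-1}.
\end{align*}
As shown after Lemma~\ref{le:lower}, $\bar J$ is the optimal average cost of the
unconstrained plant when buffers enforce $D_k=\od$ and $H_k=\oh$.

\begin{theorem}\label{th}
Consider the feedback loop of Section~\ref{sec:loop} and let $\Z$ be a terminal
set for $\W$. For any $N\ge\od+1$ there are a polyhedron $\X_0\ni0$ and a number
$\gamma_0$ such that the controller \eqref{law}, \eqref{opt} has the properties
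below for every $x_0\in\X_0$, every $\gamma\ge0$ and every $\rho<1$ larger than
the spectral radius of $A_L$. For $\W=\{0\}$ and a suitable $\Z$, the set $\X_0$
contains the set of admissible initial states of \cite{PSH} for the same $N$.

For every admissible realization, whether or not the stochastic model is correct:
\begin{enumerate}
\item[a)] Problem \eqref{opt} is feasible for all $k\ge K_h$.
\item[b)] The constraints \eqref{constr} hold.
\item[c)] With a constant $c$ that does not depend on $x_0$, the realization,
$\mu$, $\Phi$ or $f$,
\begin{align*}
|x_k|+|u_k|\le c\Big(\rho^k|x_0|+\sum\nolimits_{j=0}^{k-1}\rho^{k-1-j}|w_j|\Big)
\qquad\forall k\ge0 .
\end{align*}
\item[d)] Problem \eqref{opt} is equivalent to a convex quadratic program in
$y_k$ and auxiliary variables. Its size, and the number of arithmetic operations,
evaluations of $f$ and membership tests for $\W$ needed to set it up from offline
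data, are polynomial in $n,m,N,\od,\oh,\overline s,a_x,a_u,a_z$.
\end{enumerate}
If the stochastic model of Section~\ref{sec:model} is correct, then also:
\begin{enumerate}
\item[e)] $TJ_T\le V_0(x_0)+(T+\hN)\bar J$ for all $T\ge1$, with $V_0$ from
\eqref{V0}.
\item[f)] Let $\Sigma\ne0$, $L\ne0$, and let $\Z$ be a terminal set for
$\lambda\W$ with some $\lambda>1$. Let $0<\gamma<\gamma^*$, with $\gamma^*>0$
from \eqref{gstar}. Then the number $\eta>0$ defined in \eqref{eta}, which does
not depend on the distributions of $\mathbf D$, $\mathbf H$ and $\mathbf S$,
satisfies
\begin{align*}
\bar J-J_T\ \ge\ \eta\,\big(\bar J-J_T^\pi\big)-o(1)\qquad(T\to\infty).
\end{align*}
Here $J_T^\pi$ is the cost of any causal controller $\pi$ under which $x_k$ and
$u_k$ have bounded second moments; $\pi$ may violate \eqref{constr}. If
$S_k\le H_k+1$ for all $k$, $\gamma_1\le\gamma<\gamma^*$ and $\nu<1$, the
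inequality holds with $\eta=1-\nu^2$.
\end{enumerate}
\end{theorem}

For $\W=\{0\}$, properties a)--d) yield the four guarantees of
\cite[Theorem~1]{PSH}, with convergence at the rate $\rho$ for every realization.
This rate can be arbitrarily close to that of the linear quadratic regulator
without any network. The threshold $\gamma^*$ grows without bound when $\W$ is
scaled down, so the interval $[\gamma_1,\gamma^*)$ is nonempty for small
disturbances.

\section{Proof for Theorem~\ref{th}}
\subsection{Stabilizing Control Law and Terminal Constraint Set}
Let $\delta_t(d)=g_t(d)-g_t(\od)$ and $\delta_t=\delta_t(D_t)$.

\begin{lemma}[Closed Loop]\label{le:loop}
If each $y_l$ is a function of $\I_l$, then \eqref{law} is a causal controller,
and $\tilde u_k=0$ for $k<K_h$. For arbitrary corrections and all $t\ge0$,
\begin{align}
u_t=-Lz_t+g_t(D_t),\qquad \xi_t=w_t+B\delta_t,\qquad
x_t=z_t+\sum\nolimits_{i=1}^{\tau}A^{i-1}\xi_{t-i}. \label{loop}
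\end{align}
\end{lemma}
\begin{proof}
For $d\le\od$, the right-hand side of \eqref{packet} involves only $y_l$ with
$l\le k$ and $\xi_j$ with $j\le k-\oh-1$. For $k\ge K_h$ these are known, since
$j+1\le k-H_k$. For $k<K_h$ they vanish. In particular, \eqref{packet} is also
valid for negative $k$ with $k+d\ge0$. The first two identities now follow from
\eqref{act}, \eqref{plant} and \eqref{xi}. The third holds for $t=0$. If it holds
for $t$, then
\begin{align*}
x_{t+1}&=Ax_t+B\big(-Lz_t+g_t(\od)\big)+\xi_t\\
&=A_Lz_t+Bg_t(\od)+\sum\nolimits_{i=0}^{\tau}A^i\xi_{t-i}
=z_{t+1}+\sum\nolimits_{i=1}^{\tau}A^{i-1}\xi_{t+1-i}.\qedhere
\end{align*}
\end{proof}

\begin{lemma}[Invariance]\label{le:inv}
Suppose that $z_{t_0}\in\Z$, that $g_t(\cdot)=0$ for $t\ge t_0$, and that
$\xi_j\in\W$ for $j\ge t_0-\tau$. Then $z_t\in\Z$, $x_t\in\X$ and $u_t\in\U$ for
all $t\ge t_0$.
\end{lemma}
\begin{proof}
The first inclusion in \eqref{term} and \eqref{z} give $z_t\in\Z$ by induction.
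The other two inclusions and \eqref{loop} give the remaining claims.
\end{proof}

For $\W=\{0\}$, the set $\{x\mid M_Nx\le n_N\}$ of \cite{PSH} is a terminal set.
In general, let $\Z_\infty$ be the closure of
$\bigoplus_{i\ge0}A_L^iA^\tau\W$. A terminal set exists if
\begin{align}
\Z_\infty\oplus\W_\tau\subset\operatorname{int}\X,\qquad
-L\Z_\infty\subset\operatorname{int}\U, \label{strict}
\end{align}
that is, if the regulator for the constant delay $\tau$ meets the constraints
strictly in steady state. The construction is that of \cite{Kolmanovsky}. Take a
polytope $\mathcal Y$ with $\Z_\infty\subset\operatorname{int}\mathcal Y$,
$\mathcal Y\oplus\W_\tau\subseteq\X$ and $-L\mathcal Y\subseteq\U$. The set of all
$z$ with $\{A_L^tz\}\oplus\bigoplus_{i<t}A_L^iA^\tau\W\subseteq\mathcal Y$ for all
$t\ge0$ satisfies \eqref{term} and contains a neighborhood of the origin. It is a
polytope, because $A_L^t\to0$ and so the conditions for large $t$ follow from the
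one for $t=0$. As \eqref{strict} persists for $\lambda\W$ with $\lambda$ slightly
above one, it also provides the terminal set required in f).

\subsection{Feasibility and Admissible Initial States}
\begin{lemma}[Recursive Feasibility]\label{le:rec}
If $y_k$ is feasible at time $k\ge K_h$, then $y_{k+1}=0$ is feasible at time
$k+1$.
\end{lemma}
\begin{proof}
In the prediction at time $k$, $g_t(\cdot)=0$ for $t\ge k+\hN$ and $\delta_j=0$
for $j\ge k+\od$. Since $\hN-\tau>\od$, Lemma~\ref{le:inv} applies with
$t_0=k+\hN$. Hence, on $\C_k$, this prediction satisfies \eqref{constr} at all
times $t\ge k$, and $z_t\in\Z$ for all $t\ge k+\hN$. The choice $y_{k+1}=0$ leaves
the prediction unchanged and satisfies \eqref{opt:bud}. The claim follows from
$\C_{k+1}\subseteq\C_k$.
\end{proof}

\begin{definition}[Admissible Initial States]
For $v=(v_t)_{\tau\le t<\oh+N}$, extended by zero, consider \eqref{z} and
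\eqref{loop} with $g_t(d)=v_t$ for all $d$. The set $\X_0$ consists of all $x_0$
for which some $v$ yields, for every disturbance sequence in $\W$,
\begin{align}
x_t\in\X,\ u_t\in\U\quad\forall t\in[0,\oh+N-1],\qquad z_{\oh+N}\in\Z.
\label{X0}
\end{align}
\end{definition}

Maximizing each row of \eqref{X0} over the disturbances gives a finite system
$F_0x_0+F_1v\le b$. Its projection $\X_0$ is a polyhedron. By
Lemma~\ref{le:inv} with $t_0=0$, the pair $(x_0,v)=(0,0)$ is a solution, so
$b\ge0$.

Hoffman's theorem \cite{Hoffman} states that there is a constant $c_F$, depending
only on $F_1$, such that every solvable system $F_1v\le b'$ has a solution with
$|v|\le c_F|\max(-b',0)|$. Take $b'=b-F_0x_0$ and $\gamma_0=c_F|F_0|$. For
$x_0\in\X_0$, the solution $v^*(x_0)$ of least norm then satisfies
$|v^*(x_0)|\le\gamma_0|x_0|$. Any larger $\gamma_0$ may be used as well. Define
\begin{align}
V_0(x_0)=x_0^TPx_0+\sum\nolimits_{t=0}^{\tau-1}|LA^tx_0|^2+|v^*(x_0)|^2.
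\label{V0}
\end{align}

\begin{lemma}[Satisfied Constraints]\label{le:init}
If $x_0\in\X_0$, then $y_{K_h,t}=v_t^*(x_0)$ is feasible at time $K_h$, and
properties a) and b) hold.
\end{lemma}
\begin{proof}
The support of $v^*$ lies in $[K_h+\od,K_h+\hN-1]$. This correction therefore
gives $g_t(d)=v_t^*$ for all $d$. Now \eqref{X0} and Lemma~\ref{le:inv} with
$t_0=\oh+N$ imply \eqref{opt:con}, and \eqref{opt:bud} holds by the choice of
$\gamma_0$. Lemma~\ref{le:rec} gives a).

For $k<K_h$, the actual $(x_k,u_k)$ equals the one in \eqref{X0}, because all
inputs up to time $k$ vanish in both cases. For $k\ge K_h$, the actual
realization belongs to $\C_k$, and later corrections do not affect $(x_k,u_k)$.
Thus \eqref{opt:con} gives b).
\end{proof}

For $\W=\{0\}$, the trajectory in \eqref{X0} has $u_t=0$ for $t<\tau$, freely
assignable inputs for $\tau\le t<\oh+N$, and $z_t=x_t$ for $t\ge\tau$. With
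$\Z=\{x\mid M_Nx\le n_N\}$, the set $\X_0$ is therefore the set
$\tilde\X_0(\oh)$ of \cite[Lemma~4]{PSH}. The admissible set of \cite{PSH} is the
intersection of the sets $\tilde\X_0(K)$ over $K\in[\underline h,\oh]$, so it is
contained in $\X_0$.

\subsection{Convergence}
\begin{lemma}[Bounded Response]\label{le:iss}
There is a constant $c_0$, depending only on $A,B,L,\rho,N,\od,\oh$, with the
following property. Let $b_t\ge0$ and $b_{t+1}\ge\rho b_t$ for all $t\ge0$. If
$|x_0|\le b_0$, $|w_t|\le b_{t+1}$ and $|y_t|_\infty\le b_t$ for all $t\ge0$, then
$|x_t|+|u_t|+|z_t|\le c_0b_t$ for all $t\ge0$ and every $\mathbf D$.
\end{lemma}
\begin{proof}
For $s\le t$ one has $b_s\le\rho^{s-t}b_t$. Only indices $l\in[t-\hN+1,t]$
contribute to $g_t(d)$, so $|g_t(d)|\le\sqrt m\,\hN\rho^{-\hN}b_t$. By
\eqref{loop}, $|\xi_j|\le c_1b_{j+1}$ for $j\ge-1$. Hence
$|Bg_s(\od)+A^\tau\xi_{s-\tau}|\le c_2b_s$, where $c_1$ and $c_2$ depend only on
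the listed data. By \eqref{z},
\begin{align*}
|z_t|\le c_2\sum\nolimits_{s=0}^{t-1}|A_L^{t-1-s}|\,\rho^{s-t}b_t
\le c_2b_t\sum\nolimits_{i\ge0}|A_L^i|\,\rho^{-i-1}.
\end{align*}
The series converges by the choice of $\rho$. The bounds on $x_t$ and $u_t$ follow
from \eqref{loop}.
\end{proof}

Due to \eqref{opt:bud}, the closed loop satisfies the hypotheses with
\begin{align*}
b_t=(1+\gamma_0)\rho^{t-\oh}|x_0|
+(1+\gamma)\sum\nolimits_{j=0}^{t-1}\rho^{t-1-j}|w_j|.
\end{align*}
This proves property c).

\subsection{Rewritten Control Law}
\subsubsection{Rewritten Probabilities}
Let $\Theta_{k,j}$ be the set of all $d\in[\ud,\od]$ that agree with the
acknowledgment for step $j$ if $j\le k-S_k$, and that satisfy
$\xi_j-B\delta_j(d)\in\W$ if $j<q_k$. For fixed corrections, $(x_j)_{j\le q_k}$ and
$(\xi_j)_{j<q_k}$ determine each other. Hence $\C_k$ consists of the admissible
pairs with
\begin{align}
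D_j\in\Theta_{k,j}\ \ \forall j\ge0,\qquad
w_j=\xi_j-B\delta_j(D_j)\ \ \forall j\in[0,q_k-1]. \label{Ck}
\end{align}
In particular, the $w_j$ with $j\ge q_k$ range freely over $\W$.

Let $j_1=k+\od-1$. Let $j_0=k-\oa$ if $k-\oa\ge\od$, and $j_0=0$ otherwise. Then
$j_0\le q_k$, and $[j_0,j_1]$ has at most $\oa+2\od$ elements. In the first case
$D_{j_0}$ is known from an acknowledgment. Call $(d_j)_{j_0\le j\le j_1}$ a
\emph{path} if $d_j\in\Theta_{k,j}$ and $d_{j+1}\le d_j+1$ throughout. The paths
are exactly the restrictions to $[j_0,j_1]$ of the age sequences in $\C_k$.
Indeed, a path can be preceded by the actual ages and continued by a constant.

The function $\delta_j(\cdot)$ is fixed at time $j$, so it depends on the
measurements only through $(\xi_i)_{i<j}$. Given a sequence $\mathbf D$ that agrees
with the acknowledgments, the likelihood of the measurements is therefore
$\prod_{0\le j<q_k}f(\xi_j-B\delta_j(D_j))$. By Bayes' formula, the conditional
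probability of a path given $\I_k$ is proportional to
\begin{align}
\mu(d_0)\prod\nolimits_{j=j_0}^{j_1-1}\Phi(d_j,d_{j+1})
\prod\nolimits_{j=j_0}^{q_k-1}f\big(\xi_j-B\delta_j(d_j)\big). \label{bayes}
\end{align}
If $j_0>0$, the factor $\mu(d_0)$ is omitted, since the earlier steps then
contribute a constant. All marginals of one or two ages follow from
\eqref{bayes} by polynomially many matrix products, as in the forward-backward
algorithm \cite{Rabiner}. By \eqref{meas}, $(w_j)_{j\ge q_k}$ is conditionally
independent of $\mathbf D$ given $\I_k$ and keeps its prior distribution.

\subsubsection{Rewritten Constraints}
\begin{lemma}[All Constraints]\label{le:con}
Let $n_c=\hN(a_x+a_u)+a_z$ and $n_d=\od-\ud+1$. Constraint \eqref{opt:con} is
equivalent to the solvability of at most $n_c(\oa+2\od+1)n_d^2$ linear
inequalities in $y_k$ and at most $n_c(\oa+2\od)n_d$ auxiliary variables.
\end{lemma}
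\begin{proof}
Start \eqref{z} from the known $z_k$ and use \eqref{loop}. The $\xi_j$ with
$j<q_k$ are known, and the others equal $w_j+B\delta_j(D_j)$. Each of the $n_c$
rows of \eqref{opt:con} thus takes the form
\begin{align*}
\phi(y_k)+\sum\nolimits_{j=j_0}^{j_1}\phi_j(y_k,D_j)
+\sum\nolimits_{j=q_k}^{k+\hN-1}p_j^Tw_j\le0,
\end{align*}
where $\phi$ and $\phi_j(\cdot,d)$ are affine and the vectors $p_j$ come from a
finite list known offline. By \eqref{Ck}, the last sum can be replaced by its
maximum over $\W$, which is added to $\phi$. It remains to require
$\phi+\sum_j\phi_j(y_k,d_j)\le0$ on every path.

This is a longest path condition. Delete all pairs $(j,d)$ that lie on no path,
and introduce a variable $\psi_{j,d}$ for each remaining pair. Impose
\begin{align*}
&\psi_{j_0,d}\ge\phi_{j_0}(y_k,d),\qquad \phi(y_k)+\psi_{j_1,d}\le0,\\
&\psi_{j+1,d'}\ge\psi_{j,d}+\phi_{j+1}(y_k,d')\quad\text{whenever }d'\le d+1 .
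\end{align*}
Summing these inequalities along a path gives the required inequality.
Conversely, if the latter holds on all paths, let $\psi_{j,d}$ be the largest
value of $\sum_{i=j_0}^j\phi_i(y_k,d_i)$ over the paths with $d_j=d$. This choice
solves the system.
\end{proof}

\subsubsection{Rewritten Cost Function}
Let $r_t=u_t+Lx_t$. The Riccati equation gives
\begin{align*}
x^TQx+u^TRu+(Ax+Bu)^TP(Ax+Bu)=x^TPx+|u+Lx|^2.
\end{align*}
For $t\ge k$, the disturbance $w_t$ has mean zero and is independent of
$(x_t,u_t,\I_k)$. Summation therefore yields, for predictions and for causal
controllers with finite second moments,
\begin{align}
&\E\Big\{\sum\nolimits_{t=k}^{T-1}\big(x_t^TQx_t+u_t^TRu_t\big)
+x_T^TPx_T\,\Big|\,\I_k\Big\}\nonumber\\
&\qquad=\E\Big\{x_k^TPx_k+\sum\nolimits_{t=k}^{T-1}|r_t|^2\,\Big|\,\I_k\Big\}
+(T-k)\tr(P\Sigma). \label{squares}
\end{align}

Let $\chi_{k,t}=1$ if $t-D_t\ge k$, and $\chi_{k,t}=0$ otherwise. Let $\chi_k$ be
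the diagonal matrix with blocks $\chi_{k,t}I_m$, $t\in\T_k$. Let $\Psi$ be the
matrix of the same size whose blocks, indexed by $i,j\in[\ud,\hN-1]$, are
\begin{align*}
\Psi_{ij}=\begin{cases}
I_m& i=j\\
LA^{i-1-j}B& j<\od\text{ and }1\le i-j\le\tau\\
0&\text{otherwise.}
\end{cases}
\end{align*}
It is invertible, $|\Psi|\ge1$ and $|\Psi-I|\le\nu$. Since $\chi_{k,t}$ is
nondecreasing in $t$ and $\Psi$ is lower triangular,
\begin{align}
\Psi\chi_k=\chi_k\Psi\chi_k,\qquad \Psi^{-1}\chi_k=\chi_k\Psi^{-1}\chi_k.
\label{tri}
\end{align}
Vectors indexed by $\T_k$ are extended by zero to all times.

\begin{lemma}[Rewritten Cost]\label{le:cost}
Put $\Delta_k=\Psi\chi_ky_k$ and $r^0_t=\sum_{i=1}^\tau LA^{i-1}w_{t-i}$, where
$w_{-1}=x_0$ and $w_j=0$ for $j<-1$. In the prediction at time $k$, the sequence
$(r_t)$ equals $r^{(k)}=r^0+\sum_{l\le k}\Delta_l$. In closed loop,
$r_t=r_t^{(k)}$ for $t\le k$. Minimizing \eqref{opt:cost} is equivalent to
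maximizing $\E\{G_k(y_k)\,|\,\I_k\}$, where
\begin{align}
G_k(y)=-2\langle r^{(k-1)},\Psi\chi_ky\rangle-|\Psi\chi_ky|^2. \label{G}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{loop}, $r_t=g_t(D_t)+\sum_{i=1}^\tau LA^{i-1}\xi_{t-i}$. Moreover,
\begin{align}
g_t(D_t)=\sum\nolimits_{l}\chi_{l,t}y_{l,t},\qquad
\delta_t=\sum\nolimits_{l=t-\od+1}^{t}\chi_{l,t}y_{l,t}. \label{delta}
\end{align}
Inserting $\xi_j=w_j+B\delta_j$ and collecting the terms in $y_l$ gives
$\Delta_l$. All these terms lie in $\T_l$ because $\od+\tau<\hN$. The last claim
follows from \eqref{squares} with $T=k+\hN$, since $x_k$ does not depend on $y_k$.
\end{proof}

The objective is thus, up to a constant, the convex quadratic function
\begin{align*}
y_k^T\,\E\{\chi_k\Psi^T\Psi\chi_k\,|\,\I_k\}\,y_k
+2y_k^T\,\E\{\chi_k\Psi^Tr^{(k-1)}\,|\,\I_k\},
\end{align*}
with $r^{(k-1)}$ restricted to $\T_k$. Each $\chi_{k,t}$ depends on one age and
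equals one for $t>j_1$. Each $r_t^{(k-1)}$ is a sum of a known term, terms that
depend on one age $D_j$ with $j\in[j_0,j_1]$, and terms linear in
$(w_j)_{j\ge q_k}$. The latter drop out of the expected value. Hence only the
marginals of one or two ages under \eqref{bayes} are needed. Apart from $z_k$ and
$\beta_k$, which are updated recursively, only data from the last
$O(\hN+\oa)$ steps are used. Together with Lemma~\ref{le:con}, this proves
property d). The feasible corrections form a polytope, so the minimizer of least
norm exists and is unique.

\subsection{Expected Cost}
From now on the stochastic model is correct. Since $(\mathbf H,\mathbf S)$ is
independent of $(\mathbf D,\mathbf w)$, it is treated as a fixed sequence; this
does not change \eqref{bayes}. All remainder terms below are uniform in
$(\mathbf H,\mathbf S)$, so the resulting inequalities can be averaged over it.

Write $G_k=G_k(y_k)$. This is the amount by which $y_k$ reduces the predicted sum
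of $|r_t|^2$. Let $\Gamma_T=\sum_{K_h<k<T}\E G_k$.

\begin{lemma}[Savings]\label{le:gain}
$\E G_{K_h}\ge-|v^*(x_0)|^2$, and $\E G_k\ge\|\Delta_k\|^2$ for $k>K_h$.
\end{lemma}
\begin{proof}
The correction $v^*$ of Lemma~\ref{le:init} satisfies $\Psi\chi_{K_h}v^*=v^*$. It
is deterministic and supported on $t\ge\tau$, where $\E r_t^0=0$. Hence
$\E G_{K_h}\ge\E G_{K_h}(v^*)=-|v^*|^2$.

For $k>K_h$, the correction $sy_k$ is feasible for all real $0\le s\le1$, by
Lemma~\ref{le:rec} and convexity. Optimality of $s=1$ gives
$\E\langle r^{(k)},\Delta_k\rangle\le0$. The claim follows from
$G_k=|\Delta_k|^2-2\langle r^{(k)},\Delta_k\rangle$.
\end{proof}

Telescoping gives
\begin{align}
\sum_{t<T}\|r_t\|^2\le\sum_{t<T+\hN}\|r_t^{(T-1)}\|^2
=\sum_{t<T+\hN}\|r^0_t\|^2-\sum_{k<T}\E G_k. \label{tele}
\end{align}
Here $\|r^0_t\|^2\le|LA^tx_0|^2+\bar\sigma$ for $t<\tau$, and
$\|r^0_t\|^2=\bar\sigma$ for $t\ge\tau$. Property e) now follows from
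Lemma~\ref{le:gain} and \eqref{squares} with $k=0$.

By \eqref{opt:bud} and Lemma~\ref{le:iss}, all corrections, states and values
$r_t^{(k)}$ are bounded by a deterministic constant. Moving a summation limit by
a bounded number of steps therefore changes the sums considered here by $O(1)$.
In particular, the inequality in \eqref{tele} is an equality up to $O(1)$, so
\begin{align}
\sum\nolimits_{t<T}\|r_t\|^2=T\bar\sigma-\Gamma_T+O(1). \label{mpc}
\end{align}

\subsubsection{Lower Bound for All Causal Controllers}
Call the index $j$ \emph{new at time $k$} if $q_{k-1}\le j<q_k$. Each $j\ge0$ is
new exactly once, and an index new at time $k$ lies in $[k-\oh-1,k-1]$. Define
\begin{align*}
\zeta_{k,t}=\sum_{\substack{j\text{ new at }k\\ j\ge t-\tau}}LA^{t-1-j}w_j
\ \ (t\in\T_k),\qquad
e_t=\sum_{j=q_{t-D_t}}^{t-1}LA^{t-1-j}w_j,\qquad
\sigma_T=\sum_{k<T}\|\chi_k\zeta_k\|^2 .
\end{align*}
The term $e_t$ is due to disturbances that had not been measured when the packet
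used at time $t$ was sent. Note that $\zeta_{k,t}=0$ for $t\ge k+\tau$, and
\begin{align}
|\zeta_k|\le\omega\sum\nolimits_{j\text{ new at }k}|w_j|
\le\bar\zeta=(\oh+1)\,\omega\ow. \label{zeta}
\end{align}
For $t\ge\tau$ one has $q_{t-D_t}\ge t-\tau$, and therefore
\begin{align}
r_t^0=e_t+\sum\nolimits_k\chi_{k,t}\zeta_{k,t}. \label{split}
\end{align}

\begin{lemma}[Lower Bound]\label{le:lower}
Every causal controller with finite second moments satisfies
\begin{align*}
\sum\nolimits_{t<T}\|r_t\|^2=T\bar\sigma-\sigma_T+\Lambda_T+O(1),\qquad
\Lambda_T=\sum\nolimits_{t<T}\|r_t-e_t\|^2\ge0 .
\end{align*}
\end{lemma}
\begin{proof}
Condition on $\mathbf D$ and put $q=q_{t-D_t}$. Then
\begin{align*}
r_t-e_t=u_t+LA^{t-q}x_q+\sum\nolimits_{j=q}^{t-1}LA^{t-1-j}Bu_j.
\end{align*}
All inputs up to time $t$ come from packets sent no later than $t-D_t$. By
\eqref{meas}, $r_t-e_t$ is thus a function of $(w_j)_{j<q}$, and it is orthogonal
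to $e_t$. Hence $\|r_t\|^2=\|e_t\|^2+\|r_t-e_t\|^2$. Given $\mathbf D$, the terms
of \eqref{split} involve disjoint sets of disturbances. This gives
$\|e_t\|^2=\bar\sigma-\sum_k\|\chi_{k,t}\zeta_{k,t}\|^2$ for $t\ge\tau$. Summation
over $t$ completes the proof.
\end{proof}

Let $\pi$ have bounded second moments. Averaging over $(\mathbf H,\mathbf S)$ and
using \eqref{squares}, one obtains from Lemma~\ref{le:lower} and \eqref{mpc} that
\begin{align}
T(\bar J-J_T^\pi)\le\E\sigma_T+O(1),\qquad T(\bar J-J_T)=\E\Gamma_T+O(1).
\label{compare}
\end{align}
If $D_k=\od$ and $H_k=\oh$ for all $k$, then $e_t=r_t^0$ for $t\ge\tau$ and
$\sigma_T=O(1)$. In that case $\bar J$ is the least average cost, and it is
attained with all corrections equal to zero.

By \eqref{compare}, property f) follows once
$\Gamma_T\ge\eta\sigma_T-o(T)$ is shown. The hypotheses of f) are assumed for the
rest of this section.

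\subsubsection{Guaranteed Fraction}
Let $\X$, $\U$ and $\Z$ each contain the ball of radius $\varrho>0$ around the
origin, and put
\begin{align}
\gamma^*=\frac{(1-\rho)(1-1/\lambda)\,\varrho}{c_0\ow}. \label{gstar}
\end{align}

\begin{lemma}[Feasible Corrections]\label{le:slack}
If $\gamma<\gamma^*$, there is a deterministic $k_0>\tau$ such that for $k\ge k_0$
every $y_k$ with $|y_k|_\infty\le\beta_k$ satisfies \eqref{opt:con}.
\end{lemma}
\begin{proof}
Fix $(\mathbf D,\mathbf w)\in\C_k$. The prediction is the sum of the response to
$\mathbf w$ and the response to $x_0$ and the corrections. By
Lemma~\ref{le:inv} for $\lambda\W$, the first response stays in
$\lambda^{-1}\X$, $\lambda^{-1}\U$ and $\lambda^{-1}\Z$. By Lemma~\ref{le:iss}, the
second is bounded by
\begin{align*}
c_0\big((1+\gamma_0)\rho^{t-\oh}|x_0|+\gamma\ow/(1-\rho)\big).
\end{align*}
For large $t$ this is less than $(1-1/\lambda)\varrho$. By convexity, the sum then
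lies in $\X$, $\U$ and $\Z$.
\end{proof}

Define $\kappa=|\Psi||\Psi^{-1}|$, $\theta=\nu|\Psi^{-1}|\od^{\,1/2}$,
$\ell=\od+\tau$ and
\begin{align*}
\alpha_k=\min\Big\{1,\ \frac{\gamma}{\bar\zeta}
\sum\nolimits_{j=0}^{k-\oa}\rho^{k-j}|w_j|\Big\},\qquad
\alpha=\E\min\Big\{1,\ \frac{\gamma}{\bar\zeta}
\sum\nolimits_{i\ge\oa}\rho^{i}|w_i|\Big\}.
\end{align*}
Since the disturbances are independent and identically distributed,
$\E\alpha_k\to\alpha$. Also $\alpha>0$, because $\Sigma\neq0$. Let $\eta$ be the
positive solution of
\begin{align}
(1+\theta^2)\,\eta+6\ell\theta\sqrt\eta=\alpha/\kappa^2. \label{eta}
\end{align}

For $k\ge\tau$ and $t\in\T_k$,
\begin{align}
r_t^{(k-1)}=o_{k,t}+\zeta_{k,t}+\big(\text{terms linear in }(w_j)_{j\ge q_k}\big),
\qquad o_{k,t}=\sum_{l<k}(\zeta_{l,t}+\Delta_{l,t}). \label{old}
\end{align}
The vector $o_k$ is a function of $\mathbf D$ and $(w_j)_{j<q_{k-1}}$. Let $o'_k$
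be obtained from $o_k$ by setting the blocks with $t\ge k+\ell$ to zero. Without
an acknowledgment, the controller knows $\xi_j$ but not $w_j$. Let therefore
$\hat\zeta_k=\E\{\zeta_k\,|\,\I_k\}$ and $\varepsilon_k=\hat\zeta_k-\zeta_k$.

\begin{lemma}[Saving in One Step]\label{le:step}
For $k\ge k_0$,
\begin{align*}
\E G_k\ge\frac{\E\alpha_k}{\kappa^2}\|\chi_k\zeta_k\|^2
-\|\varepsilon_k\|^2-2\|\chi_ko'_k\|\,\|\varepsilon_k\|.
\end{align*}
\end{lemma}
\begin{proof}
Consider $y=-\alpha_k\Psi^T\hat\zeta_k/|\Psi|^2$. It is a function of $\I_k$, and
$|y|\le\alpha_k\bar\zeta\le\beta_k$ by \eqref{zeta} and the definition of $\oa$.
By Lemma~\ref{le:slack} it is feasible, so $\E G_k\ge\E G_k(y)$.

Put $F=\chi_k\Psi^T/|\Psi|$. Transposing \eqref{tri} gives $F=F\chi_k$ and
$\chi_k=|\Psi|\,\chi_k\Psi^{-T}F$. Hence
\begin{align}
|\chi_kv|/\kappa\le|Fv|\le|\chi_kv|\qquad\text{for every vector }v. \label{F}
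\end{align}
Furthermore, $\langle v,\Psi\chi_ky\rangle=-\alpha_k\langle Fv,F\hat\zeta_k\rangle$
and $|\Psi\chi_ky|^2\le\alpha_k^2|F\hat\zeta_k|^2\le\alpha_k|F\hat\zeta_k|^2$. The
last term of $r^{(k-1)}$ in \eqref{old} has mean zero and is independent of
$(\chi_k,y)$. Thus \eqref{G} yields
\begin{align*}
\E G_k(y)&\ge\E\,\alpha_k\big(2\langle F(o_k+\zeta_k),F\hat\zeta_k\rangle
-|F\hat\zeta_k|^2\big)\\
&=\E\,\alpha_k\big(|F\zeta_k|^2+2\langle Fo_k,F\zeta_k\rangle
-|F\varepsilon_k|^2+2\langle Fo_k,F\varepsilon_k\rangle\big).
\end{align*}
Since $k-\oa<q_{k-1}$, the vector $\zeta_k$ is independent of
$(\alpha_k,\chi_k,o_k)$, and it has mean zero. By \eqref{F}, the first term
contributes at least $\kappa^{-2}\,\E\alpha_k\,\|\chi_k\zeta_k\|^2$. The second
contributes zero. The matrix $F$ does not couple the times $t<k+\ell$ with the
times $t\ge k+\ell$, and $\varepsilon_k$ vanishes on the latter. Hence $o_k$ may be
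replaced by $o'_k$ in the last term. The claim follows from $\alpha_k\le1$,
\eqref{F} and the Cauchy--Schwarz inequality.
\end{proof}

The error $\varepsilon_k$ arises only from earlier corrections, and by
Lemma~\ref{le:gain} these corrections have already reduced the cost. The next
lemma, proved in Appendix~\ref{app}, makes this precise.

\begin{lemma}[Missing Acknowledgments]\label{le:err}
With sums over $k_0\le k<T$,
\begin{align*}
\sum\|\varepsilon_k\|^2\le\theta^2\Gamma_T+O(1),\qquad
\Big(\sum\|\chi_ko'_k\|^2\Big)^{1/2}\le3\ell\sqrt{\sigma_T}+O(1).
\end{align*}
\end{lemma}

Sum Lemma~\ref{le:step} over $k$ and apply the Cauchy--Schwarz inequality and
Lemma~\ref{le:err}. Since $\Gamma_T$ and $\sigma_T$ are $O(T)$,
\begin{align*}
(1+\theta^2)\Gamma_T+6\ell\theta\sqrt{\Gamma_T\sigma_T}
\ge\alpha\kappa^{-2}\sigma_T-o(T).
\end{align*}
Insert $2\sqrt{\Gamma_T\sigma_T}\le\Gamma_T/\sqrt\eta+\sqrt\eta\,\sigma_T$ and
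\eqref{eta}. This gives
\begin{align*}
\big(1+\theta^2+3\ell\theta/\sqrt\eta\big)\,(\Gamma_T-\eta\sigma_T)\ge-o(T),
\end{align*}
which proves the first part of f).

Finally, let $S_k\le H_k+1$ for all $k$ and $\gamma\ge\gamma_1$. Then every
disturbance that is new at time $k$ is known and occurs in \eqref{opt:bud} with
weight at least $\gamma\rho^{\oh+1}\ge\omega$. By \eqref{zeta} and
Lemma~\ref{le:slack}, $y=-\zeta_k$ is feasible for $k\ge k_0$. As in
Lemma~\ref{le:step}, only the term $\zeta_k$ of \eqref{old} contributes to
$\E G_k(y)$. Using \eqref{tri},
\begin{align*}
\E G_k&\ge\E\big(2\langle\chi_k\zeta_k,\Psi\chi_k\zeta_k\rangle
-|\Psi\chi_k\zeta_k|^2\big)\\
&=\|\chi_k\zeta_k\|^2-\|(\Psi-I)\chi_k\zeta_k\|^2
\ge(1-\nu^2)\|\chi_k\zeta_k\|^2 .
\end{align*}
Hence $\Gamma_T\ge(1-\nu^2)\sigma_T-O(1)$. This completes the proof of
Theorem~\ref{th}.\qed

\subsubsection{Remarks}
Scaling $\W$ and the disturbances down by a common factor increases $\gamma^*$ and
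does not change $\alpha$ as a function of $\gamma$. Moreover, $\alpha\to1$ as
$\gamma\to\infty$. For $\nu<1$ one has $|\Psi|\le1+\nu$ and
$|\Psi^{-1}|\le1/(1-\nu)$. For fixed age bounds, small $\nu$ and small
disturbances, $\eta$ in \eqref{eta} can therefore be made close to one even if the
acknowledgments lag behind the measurements. The cases $\Sigma=0$ and $L=0$ are
excluded in f) because $\sigma_T=0$ there, so that e) already gives the optimal
average cost.

\section{Example}\label{sec:ex}
This example shows that property c) fails for the controller of \cite{PSH}. Let
\begin{align*}
x_{k+1}=3x_k+u_k,\qquad Q=9,\quad R=10,\qquad\text{so that}\quad P=90,\quad L=2.7 .
\end{align*}
Let $\ud=0$, $\od=1$, $H_k=0$, $S_k=1$ and $N=2$, and at first
$\X=\U=\mathbb{R}$. The controller is designed for independent ages with
$\mathbb{P}[D_k=0]=0.9$.

For these data, the terminal law of \cite{PSH} is $u_{k+i}=-Lx_{k+i}$ for $i\ge2$.
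The decision variables are $\tilde u_k^{(0)}$ and $\tilde u_k^{(1)}$. Put
$p_k=\tilde u_{k-1}^{(1)}+Lx_k$ and $y=\tilde u_k^{(0)}-\tilde u_{k-1}^{(1)}$. By
completion of squares, the objective is, up to a positive factor and a constant,
\begin{align*}
0.9\,(p_k+y)^2+\E\big\{(\tilde u_k^{(1)}+Lx_{k+1})^2\,\big|\,\I_k\big\}.
\end{align*}
The second term is minimal for $\tilde u_k^{(1)}=-L\,\E\{x_{k+1}\,|\,\I_k\}$, where
it equals $0.09L^2y^2$. Hence $y=-p_k/(1+0.1L^2)=-p_k/1.729$. Since $p_{k+1}$ equals
$0.1Ly$ for $D_k=0$ and $-0.9Ly$ for $D_k=1$,
\begin{align}
p_{k+1}=\begin{cases}
-\frac{0.27}{1.729}\,p_k& D_k=0\\[1mm]
\phantom{-}\frac{2.43}{1.729}\,p_k& D_k=1,
\end{cases}\qquad p_0=2.7x_0. \label{ex}
\end{align}
Also $|x_{k+1}-0.3x_k|=|u_k+Lx_k|\ge\frac{0.729}{1.729}|p_k|$, so the state is
unbounded whenever $p_k$ is.

Let $x_0\ne0$. For the admissible realization $D_k=1$ for all $k$, $|p_k|$ grows by
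a factor above $1.4$ in each step. If instead the ages are independent with true
probability $\mathbb{P}[D_k=0]=0.1$, the strong law of large numbers gives
\begin{align*}
\frac1k\ln|p_k|\to0.9\ln\frac{2.43}{1.729}+0.1\ln\frac{0.27}{1.729}>0.12
\qquad\text{with probability one.}
\end{align*}
With arbitrary sets $\X$ and $\U$, \eqref{ex} remains valid while
$(x_k,\tilde u_{k-1}^{(1)})$ lies in a fixed neighborhood of the origin. For
$D_k=1$ for all $k$, this pair equals $(x_k,u_k)$, and it leaves that neighborhood
however small $x_0\ne0$ is. So c) fails with constraints as well.

There is no conflict with \cite[Theorem~1]{PSH}, which assumes exact
probabilities. For the same data, the controller \eqref{law}, \eqref{opt} with any
$\rho\in(0.3,1)$ gives $|x_k|\le c\rho^k|x_0|$ for all $x_0\in\X_0$ and every
sequence of ages.

\section{Conclusion and Further Work}
An MPC can minimize an expected cost over bounded random delays in all channels
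and still guarantee constraint satisfaction and exponential ISS for every
realization. The initial states and disturbances that it tolerates are those of
the constant-delay design \eqref{X0}, and the online problem has polynomial size.

Some restrictions remain. The terminal conditions \eqref{term} use the gain $L$,
and they are not claimed to be necessary for safe operation. Property f) requires
$\gamma<\gamma^*$, which makes the state and input constraints inactive after a
transient. Its constant $\eta$ can be small when $\nu$ is large and is not claimed
to be sharp. A comparison with all causal controllers under persistently active
constraints is open, as is the treatment of ages that exceed their bounds.

\appendix
\section{Proof for Lemma~\ref{le:err}}\label{app}
If $j$ is new at time $k$, then $\xi_j=w_j+B\delta_j$ is a function of $\I_k$.
Hence $\E\{w_j|\I_k\}-w_j=B(\delta_j-\E\{\delta_j|\I_k\})$. The vector
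$\varepsilon_k$ is therefore a restriction of the convolution of
$(LA^iB)_{0\le i<\tau}$ with the sequence $\delta_j-\E\{\delta_j|\I_k\}$, $j$ new at
time $k$. This convolution has norm at most $\nu$. Subtracting a conditional mean
does not increase $\|\cdot\|$, so
\begin{align*}
\|\varepsilon_k\|^2\le\nu^2\sum\nolimits_{j\text{ new at }k}\|\delta_j\|^2 .
\end{align*}
By \eqref{delta}, $\|\delta_j\|^2\le\od\sum_{l\le j}\|\chi_{l,j}y_{l,j}\|^2$. Each
$j$ is new only once, and $\chi_ly_l=\Psi^{-1}\Delta_l$. With
Lemma~\ref{le:gain}, this gives the first estimate:
\begin{align*}
\sum_{k<T}\|\varepsilon_k\|^2\le\nu^2\od\sum_{l<T}\|\chi_ly_l\|^2
\le\theta^2\sum_{l<T}\|\Delta_l\|^2\le\theta^2\Gamma_T+O(1).
\end{align*}

For the second estimate, \eqref{split} and Lemma~\ref{le:cost} give
$r_t-e_t=\sum_{l\le t}(\chi_{l,t}\zeta_{l,t}+\Delta_{l,t})$ for $t\ge\tau$. If
$\chi_{k,t}=1$, then $\chi_{l,t}=1$ for all $l<k$. Thus, for $k\ge k_0$ and
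$t\in\T_k$,
\begin{align*}
\chi_{k,t}o_{k,t}=\chi_{k,t}\Big(r_t-e_t
-\sum\nolimits_{l=k}^{t}\chi_{l,t}\zeta_{l,t}
-\sum\nolimits_{l=k}^{t}\Delta_{l,t}\Big).
\end{align*}
Only times $t<k+\ell$ occur in $o'_k$. Each inner sum then has at most $\ell$ terms.
Each time $t$, and each pair $(l,t)$, occurs for at most $\ell$ values of $k$. The
triangle inequality, the Cauchy--Schwarz inequality and Lemma~\ref{le:gain} yield
\begin{align*}
\Big(\sum\nolimits_{k_0\le k<T}\|\chi_ko'_k\|^2\Big)^{1/2}
\le\sqrt{\ell\Lambda_T}+\ell\sqrt{\sigma_T}+\ell\sqrt{\Gamma_T}+O(1),
\end{align*}
where $\Lambda_T$ belongs to the proposed controller. By \eqref{mpc} and
Lemma~\ref{le:lower}, $\Lambda_T+\Gamma_T=\sigma_T+O(1)$. Both terms on the left are
nonnegative, so each is at most $\sigma_T+O(1)$. This gives the second
estimate.\qed

\begin{thebibliography}{99}\small
\bibitem{Varutti} P. Varutti and R. Findeisen, ``Compensating network delays and
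information loss by predictive control methods,'' \emph{European Control
Conference}, 2009, pp.~1722--1727.
\bibitem{Gruene} L. Gr\"une, J. Pannek and K. Worthmann, ``A prediction based
control scheme for networked systems with delays and packet dropouts,''
\emph{IEEE Conference on Decision and Control}, 2009, pp.~537--542.
\bibitem{Pin} G. Pin and T. Parisini, ``Networked predictive control of uncertain
constrained nonlinear systems: Recursive feasibility and input-to-state stability
analysis,'' \emph{IEEE Trans. Automat. Control}, vol.~56, pp.~72--87, 2011.
\bibitem{Beger} S. Beger and S. Hirche, ``A robust model predictive control method
for networked control systems,'' \emph{IEEE Conference on Decision and Control},
2024; arXiv:2512.11481.
\bibitem{Umsonst} D. Umsonst and F. S. Barbosa, ``Remote tube-based MPC for
tracking over lossy networks,'' \emph{IEEE Conference on Decision and Control},
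2024, pp.~1041--1048.
\bibitem{Mingoia} A. Mingoia, M. Pezzutto, F. S. Barbosa and D. Umsonst,
``Bandwidth reduction methods for packetized MPC over lossy networks,''
arXiv:2604.08270, 2026.
\bibitem{Mishra} P. K. Mishra, D. Chatterjee and D. E. Quevedo, ``Stochastic
predictive control under intermittent observations and unreliable actions,''
arXiv:1911.03617, 2019.
\bibitem{Rosenthal} F. Rosenthal, M. Dolgov and U. D. Hanebeck, ``Sequence-based
receding horizon control over networks with delays and data losses,''
\emph{American Control Conference}, 2019.
\bibitem{Hahn} J. Hahn and O. Stursberg, ``Constrained stochastic predictive
control of linear systems with uncertain communication,''
\emph{at--Automatisierungstechnik}, vol.~69, pp.~771--781, 2021.
\bibitem{Trodden} P. Trodden and X. Li, ``When expectation fails: stochastic MPC
of linear systems with random input losses,'' arXiv:2606.13421, 2026.
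\bibitem{PSH} M. Palmisano, M. Steinberger and M. Horn, ``Stochastic model
predictive control for networked systems with random delays and packet losses in
all channels,'' arXiv:2309.01679, 2023.
\bibitem{Liu} Z. Liu, L. Yang and N. Ozay, ``Scalable computation of controlled
invariant sets for discrete-time linear systems with input delays,''
arXiv:2003.04953, 2020.
\bibitem{Chisci} L. Chisci, J. A. Rossiter and G. Zappa, ``Systems with persistent
disturbances: predictive control with restricted constraints,''
\emph{Automatica}, vol.~37, pp.~1019--1028, 2001.
\bibitem{Kolmanovsky} I. Kolmanovsky and E. G. Gilbert, ``Theory and computation
of disturbance invariant sets for discrete-time linear systems,''
\emph{Math. Probl. Eng.}, vol.~4, pp.~317--367, 1998.
\bibitem{Scokaert} P. O. M. Scokaert, D. Q. Mayne and J. B. Rawlings, ``Suboptimal
model predictive control (feasibility implies stability),'' \emph{IEEE Trans.
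Automat. Control}, vol.~44, pp.~648--654, 1999.
\bibitem{Furieri} L. Furieri, C. L. Galimberti and G. Ferrari-Trecate, ``Learning
to boost the performance of stable nonlinear systems,'' arXiv:2405.00871, 2024.
\bibitem{Bertsekas} D. P. Bertsekas, ``Dynamic programming and suboptimal control:
A survey from ADP to MPC,'' \emph{Eur. J. Control}, vol.~11, pp.~310--334, 2005.
\bibitem{Xu} J. Xu and L. Zikatanov, ``The method of alternating projections and
the method of subspace corrections in Hilbert space,'' \emph{J. Amer. Math. Soc.},
vol.~15, pp.~573--597, 2002.
\bibitem{Hoffman} A. J. Hoffman, ``On approximate solutions of systems of linear
inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49, pp.~263--265, 1952.
\bibitem{Rabiner} L. R. Rabiner, ``A tutorial on hidden Markov models and selected
applications in speech recognition,'' \emph{Proc. IEEE}, vol.~77, pp.~257--286,
1989.
\end{thebibliography}
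\end{document}
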